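# Mixing of Reflected Replica Exchange Langevin Diffusion via Bent Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected replica exchange Langevin diffusion (r2LD) samples a non-convex target on a bounded domain. The main theorem of Zheng et al. (2024) gives its accelerated exponential convergence in $\chi^2$-divergence, at a rate governed by a Poincaré constant. We give a short proof that includes the Poincaré inequality and its quadratic dependence on the diameter. The proof rests on one observation: all pairs of points in a Lipschitz domain can be joined by straight segments, each bent in one of *finitely many* ways. The elementary argument for convex sets then applies unchanged. No curvature assumption is needed. The same segments give the log-Sobolev inequality behind convergence in $\mathcal W_2$, and a separate short coupling improves the discretization bound from $\eta^{1/4}$ to $\eta^{1/2}$.

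## 1. Introduction

Replica exchange runs Langevin diffusions at two temperatures and lets them trade positions. Chen et al. (2019) showed that swaps add a nonnegative term to the Dirichlet form, and Deng et al. (2020) treated stochastic gradients. Zheng et al. (2024), cited below as [Z], confined both chains to a bounded domain by reflection. Their main result is the $\chi^2$ estimate [Z, Theorem 3.4].

The difficulty in that result is the Poincaré inequality on a non-convex domain. The proof in [Z] builds a Lyapunov function from a regularized distance, and its last step uses a Poincaré inequality on the whole state space without proof. The dependence on the diameter is quoted from Wang (2014).

The shortest alternative we know compares the Gibbs measure with Lebesgue measure and quotes the Neumann Poincaré inequality, as Du et al. (2026) do for one chain. The usual proof of that inequality needs an extension operator and the Rellich–Kondrachov theorem, and it yields no constant (Evans, 2010, §5.8.1). Explicit bounds are due to ter Elst and Ruddell (2017), and Ni et al. (2026) obtain a spectral gap by coupling under further hypotheses.

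The work closest to ours is that of Acosta et al. (2006) and Drelichman and Durán (2008). On John domains, they join each point to a central ball by linearly perturbed curves. Their argument needs a measurable selection of curves, a singular kernel estimate and a bound for fractional integrals. We borrow the linear perturbation but apply it at both endpoints, so that finitely many curves suffice and those three steps disappear. What remains is the classical segment argument for convex sets (see, e.g., Hu, 2026, Lemma 3.1), a continuous analogue of canonical paths (Diaconis and Stroock, 1991).

Our contributions are as follows.

(1) We prove the main theorem of [Z] under weaker assumptions, with a quadratic diameter bound. **Appendix A.1 is the entire proof.** Its geometric part consists of a finite subcover and an affine change of variables.

(2) We derive the log-Sobolev inequality, which [Z] quotes, from the same estimate. For completeness, we also prove the sharp spectral gap bound on convex domains by a known method.

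(3) We shorten the discretization analysis and improve its rate.

**Remark 1.1.** The main theorem needs no change, but two auxiliary statements of [Z] do. Its diameter bound is false with the printed dependence of the constants (Section 4), and its $\mathcal W_2$ bound lacks a temperature factor (Section 3.2). We prove corrected forms. Our log-Sobolev constant depends on the dimension, and we do not reprove the dimension-free value quoted in [Z] for convex domains.

## 2. Methodology

### 2.1 Reflected Replica Exchange Langevin Diffusion

Let $O\subset\mathbb R^d$ be bounded, connected and open, with closure $\Omega$, diameter $D$ and inner unit normal $\nu$. Fix a potential $U$, temperatures $0<\tau_1\le\tau_2$ and an intensity $r\ge0$. Between swaps, the chains follow

$$d\beta^{(i)}_t=-\nabla U(\beta^{(i)}_t)\,dt+\sqrt{2\tau_i}\,dW^{(i)}_t+\nu(\beta^{(i)}_t)\,L^{(i)}(dt),\qquad i=1,2,$$

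where $L^{(i)}$ is the boundary local time. The target on $\Omega^2$ is $\Pi=\Pi_1\otimes\Pi_2$, with $d\Pi_i\propto e^{-U/\tau_i}dx$. Write $p$ for its density and $\sigma(x_1,x_2)=(x_2,x_1)$. The state jumps from $x$ to $\sigma x$ at rate $rs(x)$, where

$$s(x)=1\wedge\frac{p(\sigma x)}{p(x)}=1\wedge e^{(1/\tau_1-1/\tau_2)(U(x_1)-U(x_2))}.$$

### 2.2 The Infinitesimal Generator

The generator acts, with Neumann conditions in each variable, by

$$\mathcal Lf=\sum_{i=1}^2\big(\tau_i\Delta_if-\nabla U(x_i)\cdot\nabla_if\big)+rs\,(f\circ\sigma-f).$$

The Dirichlet forms without and with swaps are

$$\mathcal E(f)=\sum_{i=1}^2\tau_i\int|\nabla_if|^2d\Pi,\qquad \mathcal E_S(f)=\mathcal E(f)+\frac r2\int s\,(f\circ\sigma-f)^2d\Pi .$$

As in [Z], the law $\mu_t$ has density $f_t=e^{t\mathcal L}f_0$ with respect to $\Pi$. Here $\mathcal L$ is realized as the self-adjoint operator of the closed form $\mathcal E_S$ on $H^1(O^2)$; see Lemma 3.1. For $f_0\in L^2(\Pi)$, the spectral theorem shows that $t\mapsto f_t$ is continuous in $L^2$ for $t\geq 0$ and continuously differentiable for $t>0$, with

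$$\int g\,\partial_tf_t\,d\Pi=-\mathcal E_S(f_t,g)\qquad\text{for all }g\in H^1(O^2).\tag{1}$$

### 2.3 The Proposed Construction

A *bend* is a Lipschitz map $h:[0,1]\to\mathbb R^d$ with $h(0)=h(1)=0$. Bends $h_1,\dots,h_N$ *connect* $O$ if, for all $a,b\in O$, at least one of the curves

$$\gamma_j(t)=(1-t)a+tb+h_j(t),\qquad 0\le t\le1,$$

lies in $O$. These curves have speed at most $\ell=D+\max_j\operatorname{Lip}(h_j)$. Define the *shape factor*

$$K=\inf N\ell^2/D^2,$$

where the infimum is over connecting families. It is invariant under dilations and rigid motions. For convex $O$, the single bend $h=0$ gives $K=1$.

## 3. Theoretical Analysis

**Assumption 1.** Near each boundary point, in suitable orthonormal coordinates, $O$ is the region above a Lipschitz graph.

**Assumption 2.** $U\in C^2(\Omega)$. We write $\omega=\max U-\min U$.

Assumption 1 covers the domains of [Z], whose boundaries have a second fundamental form, as well as all convex bodies.

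### 3.1 Convergence in $\chi^2$-Divergence

**Lemma 3.1.** *If $f\in C^2(\Omega^2)$ satisfies the Neumann conditions and $g\in C^1(\Omega^2)$, then $-\int g\,\mathcal Lf\,d\Pi=\mathcal E_S(f,g)$. Thus $\Pi$ is reversible and invariant.*

**Lemma 3.2.** *Finitely many bends connect $O$. That is, $K<\infty$.*

Let $C_{\rm P}$ be the best constant in $\operatorname{Var}_\Pi f\le C_{\rm P}\,\mathcal E(f)$ for $f\in H^1(O^2)$. Neumann functions are dense in $H^1$ on the domains of [Z], so this is the constant used there.

**Lemma 3.3.** $C_{\rm P}\le 2^{d-1}K\,\tau_1^{-1}e^{\omega/\tau_1}D^2.$

**Theorem 3.4 (Main theorem).** *If $\chi^2(\mu_0\|\Pi)<\infty$, then for all $t\ge0$,*

$$\chi^2(\mu_t\|\Pi)\le\chi^2(\mu_0\|\Pi)\exp\big(-2t(1+\eta_S)C_{\rm P}^{-1}\big),\qquad \eta_S=\inf_{t>0}\frac{\mathcal E_S(f_t)}{\mathcal E(f_t)}-1\ge0 .$$

Times with $\mathcal E(f_t)=0$ are omitted from the infimum, and the case $\mu_0=\Pi$ is trivial. No boundary condition on $f_0$ is required. Shrinking the domain by a dilation fixes $K$ and does not increase $\omega$, so by Lemma 3.3 the rate is at least a constant times $D^{-2}$.

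On convex domains the dimension can be removed. The main theorem does not depend on the next result, which corrects the convex case of [Z, Lemma 3.5]. For $U=0$ it is the bound of Payne and Weinberger (1960).

**Proposition 3.5.** *Suppose $\Omega$ is convex with $C^2$ boundary and $\nabla^2U\succeq-MI$ with $M\ge0$. Then $C_{\rm P}^{-1}\ge\tau_1\pi^2/D^2-M$.*

### 3.2 Convergence in 2-Wasserstein Distance

Write $\operatorname{Ent}_\Pi F=\int F\log F\,d\Pi-(\int F\,d\Pi)\log\int F\,d\Pi$. Let $C_{\rm LS}$ be the best constant in $\operatorname{Ent}_\Pi(f^2)\le C_{\rm LS}\,\mathcal E(f)$.

**Lemma 3.6.** $C_{\rm LS}\le2^{d+3}(d+1)^2K\,\tau_1^{-1}e^{\omega/\tau_1}D^2.$

**Theorem 3.7.** *Let $f_0\in L^2(\Pi)$, and let $1+\delta_S$ be the infimum of $\mathcal E_S(\sqrt{f_t})/\mathcal E(\sqrt{f_t})$ over the times $t>0$ with $0<\mathcal E(\sqrt{f_t})<\infty$. Then*

$$\mathcal W_2(\mu_t,\Pi)\le\sqrt{\tau_2C_{\rm LS}\,\mathrm{KL}(\mu_0\|\Pi)}\,\exp\big(-2t(1+\delta_S)C_{\rm LS}^{-1}\big).$$

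The exponent is twice that of [Z, Theorem 3.8], which has $2$ in place of $\tau_2$. That statement therefore follows when $\tau_2\le2$. It cannot hold for all temperatures: multiplying $U,\tau_1,\tau_2$ by $c$ fixes $\Pi$ and divides $C_{\rm LS}$ by $c$, so its right side at $t=0$ tends to zero as $c\to\infty$.

### 3.3 Discretization Analysis

We compare the two processes of [Z, Appendix C]. Both reflect continuously and exchange temperatures only at the times $t_k=k\eta$, where $\eta\le1$ and $r\eta\le1$. Let $G(x)=U(x_1)+U(x_2)$, and let $\Sigma_0,\Sigma_1$ be the diffusion matrices of the two temperature assignments. On $[t_k,t_{k+1})$,

$$dX=-\nabla G(X)\,dt+\Sigma_\alpha\,dW+dV,\qquad dY=-\big(\nabla G(Y_{t_k})+\phi_k\big)dt+\Sigma_{\tilde\alpha}\,dW+d\tilde V,$$

where $V,\tilde V$ are the reflection terms. At time $t_k$, $k\ge1$, the label $\alpha$ flips with probability $r\eta\,s(X_{t_k})$. The label $\tilde\alpha$ flips with probability $r\eta\,(s(Y_{t_k})+\psi_k)$, where $s(Y_{t_k})+\psi_k\in[0,1]$. The errors $\phi_k,\psi_k$ are known at time $t_k$, and the initial states and labels agree.

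**Theorem 3.8.** *If $\Omega$ is convex, then*

$$\mathcal W_1\big(\operatorname{Law}X_T,\operatorname{Law}Y_T\big)\le C\Big(\sqrt\eta+\max_k\mathbb E|\phi_k|+\max_k\mathbb E|\psi_k|\Big),$$

*where $C$ depends only on $T,r,d,\tau_1,\tau_2,U$ and $\Omega$.*

Since $\eta\le1$ and $|\psi_k|\le1$, each term is at most its counterpart in [Z, Theorem 3.11].

## 4. Examples

Read as a spectral gap estimate, [Z, Lemma 3.5] asserts the lower bound $\pi^2/D^2$ on convex domains. In general it asserts the bound $C_1(\pi^2/D^2+C_2)$, with constants depending only on $U$ and a lower curvature bound. Two examples show that the potential and the shape must both enter. The test functions are symmetric under $\sigma$, so the conclusions hold with or without swaps.

### 4.1 A Double Well

Take $\Omega=[-1,1]$, $U(x)=-Ax^2$, $\tau_1=1$, $\tau_2=2$ and $f=x_1+x_2$. Then $\mathcal E_S(f)=3$, while $\operatorname{Var}_\Pi f\to2$ as $A\to\infty$. For large $A$, the gap is thus smaller than $\pi^2/D^2=\pi^2/4$.

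### 4.2 A Narrow Neck

Take $U=0$, fix a small $R>0$, and let $\Omega$ be $\{(u,v):|u|\le R,\ |v|\le\varepsilon+u^2\}$ with its corners rounded symmetrically. For small $\varepsilon$, the diameter is at most $3R$ and the boundary curvature is at least $-2$. Let $g$ be $u/\sqrt\varepsilon$ truncated to $[-1,1]$, so that $\int_\Omega|\nabla g|^2=\frac{16}3\sqrt\varepsilon$. As $\varepsilon\to0$, the function $f=g(x_1)+g(x_2)$ satisfies $\mathcal E_S(f)\to0$ and $\operatorname{Var}_\Pi f\to2$. Hence the gap tends to zero, however small $R$ is.

## 5. Conclusion and Discussion

Finitely many bends reduce the mixing of r2LD on a Lipschitz domain to the calculation for a convex set. The quadratic dependence on the diameter comes from the squared speed of the curves, and the remaining geometry is contained in $K$. As in [Z], the gain from swapping is expressed through $\eta_S$ and $\delta_S$. Bounding these below for a given landscape is a separate problem.

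# Supplementary Materials

## A. Continuous Convergence Analysis

### A.1 The Main Theorem

**Proof of Lemma 3.1.** The $i$-th diffusion term of $\mathcal Lf$ equals $\tau_ip^{-1}\operatorname{div}_i(p\nabla_if)$, so integration by parts gives $\mathcal E(f,g)$. The function $sp=p\wedge(p\circ\sigma)$ is invariant under $\sigma$. Averaging the jump integral with its image under $\sigma$ gives the remaining term. Taking $g=1$ gives invariance. ∎

**Proof of Lemma 3.2.** Each $x\in\Omega$ has a vector $v_x$ such that

$$a+tw\in O\quad\text{for all }a\in\Omega\text{ near }x,\ \ w\text{ near }v_x,\ \text{ and small }t>0.\tag{2}$$

At a boundary point, take the upward direction of the Lipschitz graph. At an interior point, any vector works.

Fix $x,y\in\Omega$ and a small $\delta>0$. Since $O$ is open and connected, there is a polygonal path $c$ with

$$c(t)=x+tv_x\ \text{ on }[0,\delta],\qquad c([\delta,1-\delta])\subset O,\qquad c(t)=y+(1-t)v_y\ \text{ on }[1-\delta,1].$$

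Use the bend $h(t)=c(t)-(1-t)x-ty$. For $a,b\in O$, put $e=(b-y)-(a-x)$. The bent segment from $a$ to $b$ equals

$$\begin{cases}a+t(v_x+e)&\text{on }[0,\delta],\\ c(t)+(1-t)(a-x)+t(b-y)&\text{on }[\delta,1-\delta],\\ b+(1-t)(v_y-e)&\text{on }[1-\delta,1].\end{cases}$$

If $(a,b)$ is close to $(x,y)$, the end pieces lie in $O$ by (2). So does the middle piece, because $c([\delta,1-\delta])$ is compact in $O$. Thus one bend serves a neighborhood of $(x,y)$, and finitely many such neighborhoods cover $\Omega^2$. ∎

**Proof of Lemma 3.3.** Functions that are $C^1$ in an open set are dense in its $H^1$ space, so we consider only these. Let $m$ be the uniform probability measure on $O$, and fix a connecting family. For $f$ on $O$, set $F=|\nabla f|^2$ on $O$ and $F=0$ elsewhere, and put $I=\int F\,dm$. Applying Cauchy–Schwarz along a curve that stays in $O$ gives

$$(f(a)-f(b))^2\le\ell^2\sum_{j=1}^N\int_0^1F\big((1-t)a+tb+h_j(t)\big)\,dt.\tag{3}$$

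Change variables in $b$ when $t\ge\frac12$, and in $a$ when $t<\frac12$. The Jacobian is $t^d$ or $(1-t)^d$, so

$$\iint F\big((1-t)a+tb+h_j(t)\big)\,m(da)\,m(db)\le2^dI.\tag{4}$$

Integrating (3) and taking the infimum over families yields

$$\operatorname{Var}_mf=\tfrac12\iint(f(a)-f(b))^2\,m(da)\,m(db)\le2^{d-1}KD^2I.$$

The density $\rho=d\Pi_i/dm$ satisfies $\max\rho/\min\rho=e^{\omega/\tau_i}$. As in Holley and Stroock (1987),

$$\operatorname{Var}_{\Pi_i}f\le\int(f-mf)^2\rho\,dm\le2^{d-1}KD^2e^{\omega/\tau_i}\int|\nabla f|^2d\Pi_i.\tag{5}$$

Now let $f$ be defined on $O^2$, and let $\Pi_if$ denote its average in $x_i$. The decomposition $f-\Pi f=(f-\Pi_1f)+\Pi_1(f-\Pi_2f)$ is orthogonal in $L^2(\Pi)$, so

$$\operatorname{Var}_\Pi f\le\|f-\Pi_1f\|_2^2+\|f-\Pi_2f\|_2^2.\tag{6}$$

Apply (5) in each variable and use $\tau_1\le\tau_2$. ∎

**Proof of Theorem 3.4.** This last step is the standard one, as in Chen et al. (2019) and [Z]. We have $\chi^2(\mu_t\|\Pi)=\operatorname{Var}_\Pi f_t$, and $C_{\rm P}<\infty$ by Lemma 3.3. By (1),

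$$\frac d{dt}\operatorname{Var}_\Pi f_t=-2\mathcal E_S(f_t)\le-2(1+\eta_S)\mathcal E(f_t)\le-\frac{2(1+\eta_S)}{C_{\rm P}}\operatorname{Var}_\Pi f_t .$$

Integrating proves the theorem. ∎

### A.2 The Sharp Convex Constant

**Proof of Proposition 3.5.** We use the two-point method of Andrews and Clutterbuck (2013), in the elliptic form of Ni (2013) and Zhang and Wang (2016). By (6), it suffices to show that the Neumann gap $\lambda$ of $\tau\Delta-\nabla U\cdot\nabla$ is at least $\tau\pi^2/D^2-M$ for every $\tau>0$. Standard elliptic theory provides a nonconstant eigenfunction $u\in C^1(\Omega)\cap C^2(O)$ for $\lambda$.

On $[0,D]$, the function $\varphi(\xi)=\sin(\pi\xi/2D)$ satisfies $0\le\xi\varphi'\le\varphi$ and $4\varphi''=-\pi^2\varphi/D^2$. Since $u$ is Lipschitz, we may normalize it so that $\sup_{x\ne y}(u(x)-u(y))/\varphi(|x-y|)=1$. Fix $\theta\in(0,1)$ and $z\in O$, and let $(x,y)\in\Omega^2$ maximize

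$$Q(x,y)=u(x)-u(y)-\theta\varphi(|x-y|)-\varepsilon\big(|x-z|^2+|y-z|^2\big).$$

As $\varepsilon\downarrow0$, the maximum stays above a positive constant, and hence so does $\varphi(\xi)$, where $\xi=|x-y|$. Both points are interior. Indeed, at a boundary point, convexity and the Neumann condition would make the inward derivative of $Q$ strictly positive.

Put $e=(x-y)/\xi$. The first derivatives of $Q$ show that $\nabla u(x)$ and $\nabla u(y)$ both equal $\theta\varphi'(\xi)e+O(\varepsilon)$. Add the second derivatives along $(e,-e)$ and along $(e',e')$, for $e'$ in an orthonormal basis of $e^\perp$. This gives $\Delta u(x)-\Delta u(y)\le4\theta\varphi''(\xi)+4d\varepsilon$. The eigenvalue equation and the bound $(\nabla U(x)-\nabla U(y))\cdot e\ge-M\xi$ now yield

$$\lambda\varphi(\xi)\ge\lambda\big(u(x)-u(y)\big)\ge\theta\big(\tau\pi^2/D^2-M\big)\varphi(\xi)-O(\varepsilon).$$

Divide by $\varphi(\xi)$, let $\varepsilon\downarrow0$, and then let $\theta\uparrow1$. ∎

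### A.3 The Wasserstein Estimate

**Proof of Lemma 3.6.** Norms here refer to $m$. Let $A_{j,t}(a)$ be the integral in (4) taken over $b$ only. Then $\|A_{j,t}\|_1\le2^dI$, and changing variables in $b$ gives $\|A_{j,t}\|_\infty\le t^{-d}I$. For $q=1+1/d$, it follows that $\|A_{j,t}\|_q\le2^dt^{-d/(d+1)}I$. Jensen's inequality and (3) give $(f-mf)^2\le\ell^2\sum_j\int_0^1A_{j,t}\,dt$. By Minkowski's inequality,

$$\|f-mf\|_{2q}^2\le2^d(d+1)KD^2I,\tag{7}$$

and this extends to $H^1(O)$ by density.

To bound the entropy, we may assume $f\ge0$ and $\|f\|_2=1$. The function $\Phi(u)=u^2\log u^2-u^2+1$ has $\Phi(1)=\Phi'(1)=0$ and $\Phi''(u)=4+4\log u$. Hence $\Phi(u)\le2(1+\log_+u)(u-1)^2$, and Hölder's inequality gives

$$\operatorname{Ent}_m(f^2)=\int\Phi(f)\,dm\le2\,\|1+\log_+f\|_{d+1}\,\|f-1\|_{2q}^2 .$$

The first norm is at most $d+1$, because $\log_+u\le\frac{d+1}2u^{2/(d+1)}$. The second is at most $2\|f-mf\|_{2q}$, because $|1-mf|\le\|f-mf\|_2$. By (7),

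$$\operatorname{Ent}_m(f^2)\le2^{d+3}(d+1)^2KD^2I.$$

For any probability measure, $\operatorname{Ent}(f^2)$ is the infimum over $c>0$ of the integral of $c^2\Phi(f/c)\ge0$. The comparison in (5) therefore applies to entropy as well. We conclude with the entropy analogue of (6) (Ledoux, 2001, Proposition 5.6):

$$\operatorname{Ent}_\Pi(f^2)\le\int\operatorname{Ent}_{\Pi_1}(f^2)\,d\Pi_2+\int\operatorname{Ent}_{\Pi_2}(f^2)\,d\Pi_1.\qquad∎$$

**Proof of Theorem 3.7.** Let $H(t)=\mathrm{KL}(\mu_t\|\Pi)$. By (1), the chain rule and the inequality $(u-v)(\log u-\log v)\ge4(\sqrt u-\sqrt v)^2$,

$$\frac d{dt}\int(f_t+\varepsilon)\log(f_t+\varepsilon)\,d\Pi=-\mathcal E_S\big(f_t,\log(f_t+\varepsilon)\big)\le-4\mathcal E_S\big(\sqrt{f_t+\varepsilon}\big).$$

Integrate in time and let $\varepsilon\downarrow0$, using Fatou's lemma and the lower semicontinuity of $\mathcal E_S$. With $k=4(1+\delta_S)/C_{\rm LS}$, we obtain $H(t)+k\int_{t'}^tH\le H(t')$ for $t'<t$. So $H$ is nonincreasing and $(1+k(t-t'))H(t)\le H(t')$. Iterating over fine partitions gives $H(t)\le e^{-kt}H(0)$.

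Like [Z], we finish with the theorem of Otto and Villani (2000), in the form given by Bobkov et al. (2001). It states that if an absolutely continuous probability measure $\Pi$ on $\mathbb R^n$ satisfies $\operatorname{Ent}_\Pi(g^2)\le c\int|\nabla g|^2d\Pi$ for all bounded Lipschitz $g$, then $\mathcal W_2(\mu,\Pi)^2\le c\,\mathrm{KL}(\mu\|\Pi)$ for all $\mu$. Here we may take $c=\tau_2C_{\rm LS}$. ∎

## B. Discretization Analysis

**Proof of Theorem 3.8.** Write $\bar\phi=\max_k\mathbb E|\phi_k|$ and $\bar\psi=\max_k\mathbb E|\psi_k|$, and let $L$ be a Lipschitz constant of $\nabla G$. We use the monotonicity of reflection in a convex set (Tanaka, 1979): for every $z\in\Omega^2$,

$$(X-z)\cdot dV\le0,\qquad (Y-z)\cdot d\tilde V\le0.$$

For $t\in[t_k,t_{k+1}]$, Itô's formula then gives

$$\mathbb E|Y_t-Y_{t_k}|^2\le\eta\big(2\sqrt2D(\|\nabla G\|_\infty+\bar\phi)+2d(\tau_1+\tau_2)\big).$$

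Hence $\mathbb E|Y_t-Y_{t_k}|\le C(\sqrt\eta+\bar\phi)$.

Drive $X$ and $Y$ by the same Brownian motion, and decide their flips with the same uniform variables. Let $\zeta$ be the first time the decisions differ. Until $\zeta$, the Brownian terms in $Z=X-Y$ cancel, so

$$d|Z|^2\le2|Z|\big(L|Z|+b_t\big)\,dt,\qquad b_t=L|Y_t-Y_{t_k}|+|\phi_k|\ \text{ on }[t_k,t_{k+1}).$$

Grönwall's inequality gives $|Z_t|\le B:=e^{LT}\int_0^Tb_u\,du$ for $t\le T\wedge\zeta$, and $\mathbb EB\le C(\sqrt\eta+\bar\phi)$.

The function $s$ is Lipschitz, so for $t_k\le T$,

$$\mathbb P(\zeta=t_k)=r\eta\,\mathbb E\Big[\mathbf 1_{\{\zeta\ge t_k\}}\big|s(X_{t_k})-s(Y_{t_k})-\psi_k\big|\Big]\le r\eta\big(\operatorname{Lip}(s)\,\mathbb EB+\bar\psi\big).$$

There are at most $T/\eta$ such times, and $\Omega^2$ has diameter $\sqrt2D$. Therefore

$$\mathbb E|Z_T|\le\mathbb EB+\sqrt2D\,rT\big(\operatorname{Lip}(s)\,\mathbb EB+\bar\psi\big)\le C\big(\sqrt\eta+\bar\phi+\bar\psi\big),$$

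and $\mathbb E|Z_T|$ bounds the $\mathcal W_1$ distance. ∎
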